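# A Connectivity Threshold for Approximate Efficiency in Diffusion Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two welfare guarantees for single-item diffusion auctions that are individually rational, incentive compatible and weakly budget balanced, with valuations in $[0,1]$. The information diffusion mechanism always matches the highest valuation among buyers joined to the seller by two disjoint paths, but it has no worst-case guarantee. The recent probabilistic diffusion mechanism is $(\epsilon,\delta)$-efficient on every network, but it loses welfare even when the seller knows every buyer. We prove that no mechanism in this class has both guarantees for any $\epsilon$ and any $\delta<1$, even with randomization. If the first guarantee may fail with probability $\eta$, the best $\epsilon$ is $\Theta(1/\eta)$ for each fixed $\delta\in(0,1)$. One more path removes the conflict. For every $\kappa\ge3$ and $\delta\in(0,1)$, we construct a Sybil-proof mechanism in the class that always matches the best buyer with $\kappa$ disjoint paths and is $(\frac{\kappa-1}{\kappa-2}\ln\frac1\delta,\delta)$-efficient on every network. For $\kappa=3$, randomization is necessary.

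**Keywords:** Diffusion auction · Approximate efficiency · Lower bound · Connectivity · Sybil-proofness

## 1 Introduction

In a diffusion auction [6], a seller knows only a few buyers and depends on them to invite the others. A mechanism should be individually rational (IR) and weakly budget balanced (WBB). It should also be incentive compatible (IC), for invitations as well as bids. These requirements rule out exact efficiency [5, 8], so the designer needs a weaker welfare guarantee.

The information diffusion mechanism (IDM) [6] gives a guarantee that depends on the network. Call a buyer *$\kappa$-connected* if she is a neighbor of the seller or is reached by $\kappa$ internally disjoint paths. Call a mechanism *$\kappa$-safe* if its welfare is never below the valuation of a $\kappa$-connected buyer. IDM is 2-safe, so it is exactly efficient whenever no single buyer can cut off the highest bidder. On a path, however, its welfare can be zero.

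Zhang, Li, Cao, Huang and Wang [9] give a guarantee that holds on every network. Their mechanism $f$-PDM is $(\frac1{2\delta},\delta)$-efficient, meaning that $\frac1{2\delta}\mathbf E[W]+\delta$ is at least the highest valuation, where $W$ is the welfare. But it is not $\kappa$-safe for any $\kappa$. Suppose the only buyers are two neighbors of the seller, with valuations $1/2$ and $1$. For one of the two ways of assigning these valuations, the lower bidder wins with probability at least $1/4$.

A seller who does not know the network would like both guarantees. This leads to the following question.

<p align="center"><em>Can a mechanism be approximately efficient on every network without losing welfare on well-connected buyers?</em></p>

### 1.1 Related Work

Li et al. [6] proposed IDM. Takanashi et al. [8] and Li, Hao and Zhao [5] proved that IR, IC and WBB exclude exact efficiency. The argument in [8] is that an inviter must be compensated although the winner pays too little to fund this. Our Lemma 1 is a quantitative form of that argument for randomized mechanisms. Takanashi et al. also obtain constant welfare ratios by allowing a deficit. Fang et al. [3] measure welfare against the buyers that their mechanism explores.

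Chen et al. [1] introduced Sybil-proofness (SP) for diffusion auctions. Their Sybil tax mechanism (STM) is SP and 2-safe. They showed that deterministic SP mechanisms without a deficit have poor worst-case welfare ratios. They also observed that a buyer can make a rival look like a fake identity by withholding an edge. Our lower bounds use this deviation, but they allow randomization and additive error and do not assume SP.

The closest work is [9]. On a path, its mechanism can be read as giving the item to the first buyer, who may resell it at a uniformly random price. We keep this idea of resale. We also use the closest-winner rule of Zhang, Zheng and Zhao [10], a logarithmic price distribution of the kind used in online search [2], and the classical substitutes property of minimum-cost flows [4]. To our knowledge, the compatibility of the two guarantees has not been studied before.

### 1.2 Our contributions

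All results concern one item, valuations in $[0,1]$, and mechanisms that are IR, IC and WBB. For every $\delta\in(0,1)$ we prove that

> a $\kappa$-safe mechanism that is $(\epsilon,\delta)$-efficient for some finite $\epsilon$ exists if and only if $\kappa\ge3$.

**Table 1.** Guarantees of IR, IC and WBB mechanisms, for $\delta\in(0,1)$.

| Mechanism | SP | Safety | $\epsilon$ |
|---|---|---|---|
| IDM [6] | no | 2-safe | none |
| STM [1] | yes | 2-safe | none |
| Breadth-first $f$-PDM [9] | yes | none | $\frac1{2\delta}$ |
| Any 2-safe mechanism (Thm. 1) | either | 2-safe | none |
| $\mathrm{FAN}_\kappa$, $\kappa\ge3$ (Thms. 4–6) | yes | $\kappa$-safe | $\frac{\kappa-1}{\kappa-2}\ln\frac1\delta$ |

1) No mechanism that is 2-safe, even only in expectation, is $(\epsilon,\delta)$-efficient with $\delta<1$. Three buyers suffice for the proof. Thus $f$-PDM cannot be improved to recover the guarantee of IDM.

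2) If 2-safety may fail with probability $\eta$, the best $\epsilon$ over networks of all sizes lies between $\frac{1-\delta}{3\eta}$ and $\frac{\ln(1/\delta)}{\eta}$.

3) For $\kappa\ge3$ we construct the fan mechanism $\mathrm{FAN}_\kappa$, whose price distribution is chosen according to $\delta$. Besides the properties in Table 1, it always sells the item and earns at least the second-highest valuation among the $\kappa$-connected buyers. No deterministic 3-safe mechanism is $(\epsilon,\delta)$-efficient with $\delta<1$.

Section 2 gives the model. Section 3 proves the lower bounds, Section 4 presents the mechanism, and Section 5 lists open questions.

## 2 Preliminaries

We use the model of [9]. Buyers are named by positive integers. A seller $s$ has one item and a nonempty set of neighbors $r_s$. Buyer $i$ has a private valuation $v_i\in[0,1]$ and a private neighbor set $r_i$. She reports a bid $b_i\in[0,1]$ and invites a subset of $r_i$.

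The reports determine a *market* $G$, which consists of the directed graph on $s$ and the buyers reachable from $s$, together with their bids. A mechanism maps each market to a random allocation and payments. Buyer $i$ wins with probability $\pi_i$, and her utility $u_i$ is $v_i\pi_i$ minus her expected payment. Absent buyers have utility $0$. The welfare $W$ is the winner's valuation, or $0$ if the item is unsold. We write $v^*$ for the highest valuation in the market, and set $x^+=\max\{x,0\}$ and $\max\emptyset=0$.

Let $G-i$ be the market left after deleting $i$ and everyone who thereby becomes unreachable. Let $N_{-i}$ be its set of buyers, and let $\beta_i=\max_{j\in N_{-i}}b_j$. Buyer $i$ is a *diffusion critical node* of $j$, written $i\preccurlyeq j$, if $j\notin N_{-i}$. We write $i\prec j$ if also $i\ne j$. The critical nodes of a buyer form a chain. If $i\prec j$, then $i$ is closer to $s$ than $j$ is, and $N_{-i}\cup\{i\}\subseteq N_{-j}$.

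**Properties of mechanisms.** Each property below must hold for all reports of the other buyers.

- **IR.** A buyer who bids her valuation has nonnegative utility.
- **IC.** Bidding $v_i$ and inviting all of $r_i$ maximizes $u_i$.
- **WBB.** The seller's expected revenue is nonnegative.
- **SP.** Buyer $i$ cannot exceed her truthful utility by using a set $S\ni i$ of identities. Each identity makes any bid and invites a subset of $r_i\cup S$. Only members of $S$ can invite members of $S\setminus\{i\}$. The utility of the attack is the sum over $S$, evaluated at valuation $v_i$. SP implies IC.

**Definition 1 ([9]).** A mechanism is *$(\epsilon,\delta)$-efficient* if $\epsilon\,\mathbf E[W]+\delta\ge v^*$ on every truthful market.

Let $\rho(M)$ be the infimum of $\mathbf E[W]$ over truthful markets with $v^*=1$. If $M$ is $(\epsilon,\delta)$-efficient, then
$$\rho(M)\ge(1-\delta)/\epsilon. \tag{1}$$

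**Definition 2.** Let $\lambda_G(j)$ be the maximum number of internally vertex-disjoint paths from $s$ to $j$, with $\lambda_G(j)=\infty$ for $j\in r_s$. Buyer $j$ is *$\kappa$-connected* if $\lambda_G(j)\ge\kappa$. Let $L_\kappa$ be the highest valuation of a $\kappa$-connected buyer. A mechanism is *$\kappa$-safe* if $W\ge L_\kappa$ with probability one on every truthful market.

Safety becomes weaker as $\kappa$ grows. Every 2-connected buyer other than $w$ lies in $N_{-w}$. Hence a mechanism that always has a winner $w$ with $b_w\ge\beta_w$ is 2-safe. IDM and STM are of this kind.

## 3 Lower Bounds

Throughout this section, $M$ is a possibly randomized mechanism that is IR, IC and WBB. Fix the reports of the other buyers and the neighbor set of $i$. Write $\pi_i(y)$ and $u_i(y)$ for her winning probability and utility when she is truthful with valuation $y$. We use three standard facts.

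- **(F1)** $\pi_i$ is nondecreasing and $u_i(y)=u_i(0)+\int_0^y\pi_i$, by Myerson's lemma [7].
- **(F2)** $u_i(y)$ does not decrease when her neighbor set grows, by IC.
- **(F3)** Truthful utilities are nonnegative and sum to at most $\mathbf E[W]$, by IR and WBB.

### 3.1 Connectivity Two

We first show that selling cheaply to a buyer who has a critical node harms the worst case. Define
$$\phi(\rho)=\int_0^\rho\frac{\rho-y}{1-y}\,dy=\rho+(1-\rho)\ln(1-\rho).$$
This function increases strictly from $\phi(0)=0$ to $\phi(1)=1$.

**Lemma 1.** *Suppose that $M$ always has $\mathbf E[W]\ge\max_{i\in r_s}v_i$. Consider a market whose valuations are at most $\gamma<1$, with buyers $c\prec z$ such that $c\in r_s$ and $v_c=0$. Let $\mu$ be the probability that $z$ wins. If $\mathbf E[W]\ge\rho$ for all valuations with $v^*=1$ on the same network, then $\phi(\rho)\le1-\mu+2\gamma$.*

*Proof.* Raise $v_z$ to $1$. By (F1), $u_z\ge\mu(1-\gamma)$. By (F3), $u_c(0)\le1-\mu+\gamma$.

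If $c$ invites nobody, then $z$ leaves and all remaining rivals have valuations at most $\gamma$. In that market $c$ must win surely at every valuation above $\gamma$. By (F1) and (F2), $u_c(1)\ge1-\gamma$ in the original network. Hence
$$\int_0^1(1-\pi_c(y))\,dy=1-u_c(1)+u_c(0)\le1-\mu+2\gamma.$$
When $v_c=y<1$, we have $\rho\le\mathbf E[W]\le y\pi_c(y)+1-\pi_c(y)$. So $1-\pi_c(y)\ge\frac{\rho-y}{1-y}$. Integrating over $[0,\rho)$ proves the lemma. ∎

Safety says nothing directly about a buyer with a critical node. The next proof shows that 2-safety nevertheless forces cheap sales to her, because a rival might be hiding her second path.

**Theorem 1.** *If $\mathbf E[W]\ge L_2$ on every truthful market, then $\rho(M)=0$, already on a network with three buyers. Hence $M$ is not $(\epsilon,\delta)$-efficient for any $\epsilon$ and any $\delta<1$.*

*Proof.* Let $Q$ have the edges $s\to a$, $s\to c$ and $c\to z$. Let $P$ be $Q$ with the extra edge $a\to z$. Fix $\gamma\in(0,1)$, and set $v_c=0$ and $v_z=\gamma$.

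In $P$, buyer $z$ is 2-connected, so she wins surely whenever her valuation is strictly the highest. At $v_a=0$, (F1) gives $u_z\ge\gamma$, and then (F3) gives $u_a(0)=0$. Buyer $a$ never wins with a valuation below $\gamma$, so $u_a(\gamma)=0$.

By (F2), $u_a(\gamma)=0$ in $Q$ as well. By (F1), buyer $a$ never wins in $Q$ with a valuation below $\gamma$. Take $v_a=\gamma(1-\gamma)$ in $Q$. Then $\gamma\pi_z=\mathbf E[W]\ge v_a$, so $\pi_z\ge1-\gamma$.

Let $\rho$ be the infimum of $\mathbf E[W]$ on $Q$ subject to $v^*=1$. Lemma 1 gives $\phi(\rho)\le3\gamma$ for every $\gamma$. So $\rho=0$, and (1) completes the proof. ∎

### 3.2 Approximate Safety

The conflict persists when safety is relaxed. Here we use networks of unbounded size.

**Theorem 2.** *Let $\eta\in(0,1)$.*

1) *If $\Pr[W\ge L_2]\ge1-\eta$ on every truthful market, then $\rho(M)\le3\eta$. Thus $(\epsilon,\delta)$-efficiency requires $\epsilon\ge\frac{1-\delta}{3\eta}$.*
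2) *If $\mathbf E[W]\ge(1-\eta)L_2$ on every truthful market, then $\rho(M)\le\eta+2\sqrt{\eta(2+\ln(1/\eta))}$.*

*Proof.* Fix $\gamma\in(0,1)$. Let $Q_j$ consist of the edge $s\to a$ and the path $s\to c_1\to\dots\to c_j$. Let $P_j$ be $Q_j$ with the extra edge $a\to c_j$. Give $c_j$ the valuation $\gamma^2$, and give $c_1,\dots,c_{j-1}$ the valuation $0$.

In $P_j$, buyer $c_j$ is 2-connected. At $v_a=0$, she wins with probability at least $1-\eta$ at every positive valuation. By (F1) and (F3), $u_a(0)\le\eta\gamma^2$. At $v_a=y\gamma^2$ with $y<1$, we have $\pi_a\le\eta$ in case 1 and $\pi_a\le\min\{1,\frac{\eta}{1-y}\}$ in case 2. Integrating gives $u_a(\gamma^2)\le\zeta\gamma^2$, where
$$\zeta=2\eta\ \text{ in case 1},\qquad \zeta=\eta(2+\ln(1/\eta))\ \text{ in case 2}.$$

By (F2), the same bound holds in $Q_j$. Fix $y\in(0,1)$ and $v_a=y\gamma^2$. By (F1), $\pi_a\le\zeta/(1-y)$ in $Q_j$. Since $L_2\ge v_a>0$, buyer $c_j$ wins in $Q_j$ with probability at least
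$$\mu=1-\eta-\frac\zeta{1-y}\ \text{ in case 1},\qquad \mu=y\Big(1-\eta-\frac\zeta{1-y}\Big)\ \text{ in case 2}.$$

Now take $n\ge\gamma^{-2}$ and add an edge $c_n\to z$ to $Q_n$. Set $v_z=1$, keep $v_a$, and give every $c_j$ the valuation $0$. By (F3), some $c_j$ has $u_{c_j}(0)\le\gamma^2$. Raise her valuation to $\gamma$. By inviting nobody she would obtain $Q_j$, so (F1) and (F2) give
$$\gamma^2+\gamma\,\pi_{c_j}(\gamma)\ \ge\ u_{c_j}(\gamma)\ \ge\ \mu(\gamma-\gamma^2).$$
Hence $\pi_{c_j}(\gamma)\ge\mu-2\gamma$ and $\mathbf E[W]\le1-\mu+3\gamma$. Letting $\gamma\to0$ gives $\rho(M)\le1-\mu$.

In case 1, let $y\to0$. In case 2, take $y=1-\sqrt\zeta$ if $\zeta<1$. If $\zeta\ge1$, the claim is trivial. ∎

Proposition 1 below shows that part 1 has the right order in $\eta$.

### 3.3 Connectivity Three

Even 3-safety forces some cheap sales to buyers with critical nodes.

**Theorem 3.** *If $M$ is 3-safe, then $\rho(M)<0.98$. If $M$ is also deterministic, then $\rho(M)=0$.*

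*Proof.* Start with the edges $s\to a$, $s\to c_1\to z_1$ and $s\to c_2\to z_2$, and set $v_{c_1}=v_{c_2}=0$. Obtain $Q$ by adding $z_2\to z_1$. Obtain $P$ from $Q$ by adding $a\to z_1$. In both networks $c_2\prec z_2$. Define $Q'$ and $P'$ by exchanging the indices 1 and 2.

Fix $\gamma\in(0,1)$. We claim that, for some valuations at most $\gamma$, either $z_2$ wins with probability above $1/8$ in $P$ or $Q$, or $z_1$ does so in $P'$ or $Q'$. Suppose not. Measure valuations and utilities in units of $\gamma$. Let $v_{z_2}=1$ and $v_{z_1}=y\in(0,1]$.

In $P$, buyer $z_1$ is 3-connected. If $v_a<y$, the winner is $z_1$ or $z_2$, so $\pi_a=0$ and $\pi_{z_1}\ge7/8$. At $v_a=0$, this gives $u_{z_1}\ge7y/8$, while $\mathbf E[W]\le7y/8+1/8$. Therefore $u_a(y)=u_a(0)\le1/8$.

Now consider $Q$ with $v_a=x\in(0,y)$. By (F2) and (F1), $\pi_a\le\frac1{8(y-x)}$. Safety forces the winner to be $a$, $z_1$ or $z_2$. So $\pi_{z_1}(y)\ge\frac78-\frac1{8(y-x)}$. For small $x$ it follows that
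$$u_{z_1}(1)\ge\int_{x+1/7}^1\Big(\frac78-\frac1{8(y-x)}\Big)dy.$$
As $x\to0$, the integral tends to $\frac34-\frac18\ln7>\frac12$. Fix $x>0$ for which it exceeds $\frac12$. By symmetry, $u_{z_2}(1)>\frac12$ in $Q'$.

Add $z_1\to z_2$ to $Q$, with $v_{z_1}=v_{z_2}=1$ and $v_a=x$. By (F2), both $z_1$ and $z_2$ have utility above $\frac12$. This contradicts (F3) and proves the claim.

Lemma 1 now gives $\phi(\rho(M))\le\frac78+2\gamma$ for every $\gamma$, while $\phi(0.98)>0.9$. If $M$ is deterministic, a probability above $1/8$ equals $1$. Lemma 1 then gives $\phi(\rho(M))\le2\gamma$ for every $\gamma$. ∎

## 4 Mechanism Design and Property Analysis

The lower bounds suggest the design. A 3-safe mechanism must sometimes sell cheaply to a buyer with a critical node, but it must keep the probability of such a sale away from one. We split the item into $\kappa-1$ lottery shares and send them along disjoint paths. Then at most one share passes through any buyer. The other shares remain available for resale at a random price.

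We repeatedly use the following observation. No strategy of buyer $i$, including a Sybil attack, changes the market $G-i$, the set of buyers $c\prec i$, or the markets $G-c$ for these buyers. Moreover, every identity $j$ of $i$ satisfies $i\preccurlyeq j$, so $G-i$ is a submarket of $G-j$.

### 4.1 The Leader

Fix a price $p\in[0,1]$. Buyer $j$ *qualifies* if $b_j\ge\max\{p,\beta_j\}$. The *leader* is the qualifying buyer closest to $s$, with ties broken by name. A leader exists exactly when some bid is at least $p$. This is the closest-winner rule of [10] with a common reserve price.

**Lemma 2.** *If some $c\prec i$ qualifies, then no $j\succcurlyeq i$ is the leader. If no $c\prec i$ qualifies, $b_i\ge p$ and $b_i>\beta_i$, then $i$ is the leader.*

*Proof.* In the first case, $c$ is closer to $s$ than $j$ is. In the second case, let $j\ne i$ qualify. Then $i\in N_{-j}$, so $b_j\ge b_i>\beta_i$. Hence $i\prec j$, and $i$ is closer. ∎

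**Proposition 1.** *For all $\eta,\delta\in(0,1)$, there is an IR, WBB and SP mechanism that always has $\Pr[W\ge L_2]\ge1-\eta$ and is $(\frac{\ln(1/\delta)}\eta,\delta)$-efficient.*

*Proof.* Sell to the leader $h$, if there is one, at price $\max\{p,\beta_h\}$. This rule is IR and WBB. If some $c\prec i$ qualifies, every strategy gives $i$ utility $0$. Otherwise an attack earns at most $(v_i-\max\{p,\beta_i\})^+$, and truthful reporting earns this amount by Lemma 2. So the rule is SP for each $p$. For $p=0$ it is 2-safe.

Take $p=0$ with probability $1-\eta$. Otherwise draw $p$ with density $\frac1{p\ln(1/\delta)}$ on $[\delta,1]$. Since $W\ge p$ whenever $p\le v^*$, we get $\mathbf E[W]\ge\eta(v^*-\delta)^+/\ln(1/\delta)$. ∎

With the fixed price $p=\delta$, the same rule is deterministic and $(1/\delta,\delta)$-efficient. So the deterministic part of Theorem 3 depends on safety.

### 4.2 Fans

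From now on, fix an integer $\kappa\ge3$ and let $q=\kappa-1$.

Given a set $A$ of target buyers, a *fan* is a list of $q$ paths from $s$ to members of $A$ such that no buyer is an inner vertex of two paths. Endpoints may coincide, and a path with one edge may be repeated. A path with $d$ edges that ends at $j$ costs $d+\frac j{j+1}$. The cost of a fan is the sum over its paths. Truncating a path at an inner target strictly lowers its cost, so a cheapest fan has no inner targets.

**Lemma 3.** *Let $F$ and $F'$ be cheapest fans in the same graph for target sets $A\subseteq A'$. For each $i\in A$, at least as many paths end at $i$ in $F$ as in $F'$.*

*Proof.* Build a flow network as follows.

- Split each buyer $j$ into an arc $j^-\to j^+$ of capacity $1$ and cost $0$.
- Replace each edge $u\to j$ by an uncapacitated arc $u^+\to j^-$ of cost $1$, where $s^+=s$.
- Join each target $j$ to a sink $t$ by an uncapacitated arc $j^-\to t$ of cost $\frac j{j+1}$.

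Directed cycles have positive cost. So $F$ and $F'$ correspond to cheapest integral flows $f$ and $f'$ of value $q$.

Suppose $f'(i^-,t)>f(i^-,t)$. Decompose $f'-f$ into simple cycles that agree with it in sign, and let $C$ be a unit cycle through $(i^-,t)$. It leaves $t$ backwards along an arc $(j^-,t)$ with $j\ne i$ and $f(j^-,t)>0$.

The flows $f+C$ and $f'-C$ lie between $f$ and $f'$ on every arc. They are feasible for $A$ and $A'$, respectively. The cost of $C$ is an integer plus $\frac i{i+1}-\frac j{j+1}$, which is nonzero. Thus one of $f$ and $f'$ is not cheapest, a contradiction. ∎

For a buyer $i$ in a market $H$, define
$$\tau_i=\max\{b_j:\ j\in N_{-i},\ \lambda_{H-i}(j)\ge q\}.$$
This number depends only on $H-i$, and $\tau_i\le\beta_i$. Call $i$ *eligible* if $b_i\ge\tau_i$.

Let $k_i(H)$ be the number of paths ending at $i$ in a cheapest fan whose targets are the eligible buyers. In a nonempty market such a fan exists, because the highest $q$-connected bidder is eligible. By Lemma 3 with $A=A'$, the number $k_i(H)$ is well defined. We set $k_i(H)=0$ if $i$ is absent from $H$.

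**Lemma 4.**

1) *$\tau_i\ge b_j$ for every $\kappa$-connected buyer $j\ne i$.*
2) *For every buyer $c$, $\sum_{j\succ c}k_j(H)\le1$. The sum is $0$ if $c$ is eligible.*

*Proof.* Deleting $i$ destroys at most one of $\kappa$ disjoint paths to $j$, which gives part 1. Every path to a buyer $j\succ c$ has $c$ as an inner vertex, which gives part 2. ∎

The next lemma handles lower bids, withheld invitations and fake identities together. Two markets containing $i$ *agree outside $i$* if they have the same set $N_{-i}$, the same bids on it, and the same edges leaving $\{s\}\cup N_{-i}$. An *exit* of $i$ is a member of $N_{-i}$ who is invited by some $j\succcurlyeq i$. Equivalently, it is a member of $N_{-i}$ that can be reached from $i$ by a path with no inner vertex in $N_{-i}$.

**Lemma 5.** *Let $H$ and $H'$ agree outside $i$. Suppose that $i$ is eligible in $H$, that her bid in $H'$ is at most her bid in $H$, and that each of her exits in $H'$ is an exit in $H$. Then*
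$$\sum_{j\succcurlyeq i\text{ in }H'}k_j(H')\le k_i(H).$$

*Proof.* Let $A$ and $A'$ be the eligible sets of $H$ and $H'$. We first show that $A\cap N_{-i}\subseteq A'$.

Take $j\in N_{-i}$ and a buyer $u$ with $\lambda_{H'-j}(u)\ge q$. Since $q\ge2$, we have $u\in N_{-i}\cup\{i\}$. We claim that $\lambda_{H-j}(u)\ge q$. This is clear if $u\in r_s$. Otherwise take $q$ disjoint paths to $u$ in $H'-j$.

Those paths without $i$ as an inner vertex also exist in $H-j$. At most one path has $i$ as an inner vertex. It runs from $i$ to an exit $e$ through buyers outside $N_{-i}$, and afterwards stays in $N_{-i}$. Since $e$ is an exit in $H$, we can replace the segment from $i$ to $e$ by a segment in $H$ with no inner vertex in $N_{-i}$. The new segment creates no intersection with $j$ or with the other paths. This proves the claim.

Buyer $u$ bids at least as much in $H$ as in $H'$. So $\tau_j$ is at least as large in $H$ as in $H'$, and $A\cap N_{-i}\subseteq A'$ follows.

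Let $D$ be the common graph on $\{s,i\}\cup N_{-i}$ formed by the edges leaving $\{s\}\cup N_{-i}$. When $i$ is a target, every cheapest fan in $H$ or $H'$ lies in $D$. Let $k''$ count the paths ending at $i$ in a cheapest fan of $H'$ with targets $A'\cup\{i\}$. Lemma 3, applied in $D$, gives $k''\le k_i(H)$.

If $i\in A'$, the sum in the statement equals $k''$. If $i\notin A'$, the sum is at most $1$ by Lemma 4. When it equals $1$, we can truncate the corresponding path at $i$. So adding $i$ as a target strictly lowers the optimal cost, and therefore $k''\ge1$. ∎

### 4.3 The Fan Mechanism

Fix $p\in(0,1]$. A bid is *high* if it is at least $p$, and *low* otherwise. The *low market* of $G$ is obtained by deleting all high bidders and everyone who becomes unreachable. From now on, $k_i$ is computed in the low market.

Buyer $i$ is *unopposed* if $\beta_i<p$ in $G$. For such a buyer and $b\in[0,p)$, let $k_i[b]$ be the value of $k_i$ when her bid is replaced by $b$. She then belongs to the low market, and deleting her from it leaves exactly $G-i$. In particular, $\tau_i$ is the same there as in $G$. Her *thresholds* are
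$$\theta_{i,\ell}=\inf\big(\{b\in[0,p):k_i[b]\ge\ell\}\cup\{p\}\big),\qquad \ell=1,\dots,q.$$

**Lemma 6.**

1) *If $i$ is unopposed, then $k_i[b]$ is nondecreasing in $b$, and $\tau_i\le\theta_{i,1}\le\dots\le\theta_{i,q}\le p$.*
2) *If $i$ is unopposed and $c\prec i$, then $\theta_{i,\ell}=p$ for $\ell\ge2$. If moreover $b_c\ge\tau_c$, then $\theta_{i,1}=p$.*
3) *If some bid is high, the unopposed buyers form a chain under $\preccurlyeq$, and at most one of them has $k_i\ge1$.*

*Proof.* If $k_i[b]\ge1$, then $b\ge\tau_i$, so Lemma 5 applies to every larger low bid. Together with $\tau_i\le\beta_i<p$, this gives part 1.

In part 2, buyer $c$ is unopposed and bids low. The claim follows from Lemma 4.

For part 3, every unopposed buyer is a critical node of each high bidder, so the unopposed buyers form a chain. One with $k_i\ge1$ is eligible. By Lemma 4, no path ends at a later member of the chain. ∎

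When some bid is high, the unopposed buyer with $k_i\ge1$, if there is one, is called the *keeper*.

**Definition 3 ($\mathrm{FAN}_\kappa$).** The mechanism uses a price distribution on $(0,1]$ and $q$ shares.

1) Draw $p$ independently of the reports.
2) If all bids are low, give each buyer $i$ exactly $k_i$ shares, priced at $\theta_{i,1},\dots,\theta_{i,k_i}$.
3) Otherwise, let $h$ be the leader.
   - If there is a keeper $c$, give her share 1 at price $\theta_{c,1}$.
   - If there is no keeper, give share 1 to $h$. Its price is $\theta_{h,1}$ if $h$ is unopposed, and $\beta_h$ otherwise.
   - Give each share $\ell\ge2$ to $h$ at price $\max\{p,\beta_h\}$. This share carries a reward of $p-\theta_{i,\ell}$ for each unopposed buyer $i$.
4) Draw one share uniformly. Its owner receives the item and pays its price. The seller pays the rewards attached to that share.

For an example, take $\kappa=3$ and the network $Q$ of Theorem 1, with $v_a=0.1$, $v_c=0.2$ and $v_z=0.9$. If $p>0.9$ or $p\le0.2$, buyer $c$ wins at a net price of $0.1$. Otherwise $c$ is the keeper and $z$ is the leader. With probability $1/2$, buyer $c$ wins and pays $0.1$. With probability $1/2$, buyer $z$ wins and pays $p$, of which $p-0.1$ goes to $c$. For uniform $p$ the expected welfare is $0.445$, compared with $0.2$ under IDM.

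The mechanism runs in time polynomial in $\kappa$ and the size of the market. Connectivities and cheapest fans are flow computations. The value $k_i[b]$ depends only on how $b$ compares with the other bids, so each threshold needs a linear number of evaluations.

### 4.4 Individual Rationality, Safety and the Seller's Revenue

**Theorem 4.** *For every outcome of its random choices, $\mathrm{FAN}_\kappa$ has the following properties.*

1) *The item is sold, and every buyer who bids her valuation has nonnegative realized utility.*
2) *The winner bids at least as much as every $\kappa$-connected buyer.*
3) *The revenue is at least the second-highest bid of a $\kappa$-connected buyer, taken to be $0$ if there is only one such buyer.*

*In particular, $\mathrm{FAN}_\kappa$ is IR, WBB and $\kappa$-safe.*

*Proof.* All $q$ shares are assigned, no price exceeds the owner's bid, and rewards are nonnegative. This gives part 1.

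Every owner $w$ has $b_w\ge\tau_w$, where $\tau_w$ is computed in $G$. For the leader this follows from $\beta_w\ge\tau_w$. Any other owner is unopposed and eligible in the low market. Lemma 4 gives part 2.

By Lemma 4, every $\tau_i$ is at least the second-highest bid in part 3. A share owned by $w$ costs at least $\tau_w$, which settles shares with no positive reward. By Lemma 6, only the first buyer $g$ in the chain of unopposed buyers can have a positive reward. A share $\ell$ with such a reward leaves the seller at least $p-(p-\theta_{g,\ell})\ge\tau_g$. ∎

### 4.5 Sybil-proofness

**Theorem 5.** *$\mathrm{FAN}_\kappa$ is SP, and hence IC, for every price distribution.*

*Proof.* Fix $p$, a buyer $i$ with valuation $v$, and the other reports. Consider an attack with identity set $S$, and mark quantities under the attack by primes. We multiply utilities by $q$, so that they are sums over shares.

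Call $i$ *blocked* if some unopposed $c\prec i$ has $k_c\ge1$ in the low market of $G-i$. This does not depend on the strategy of $i$. We need two facts.

- **(B1)** If $i$ bids high, there is a keeper exactly when $i$ is blocked. Indeed, the low market is then that of $G-i$, and every unopposed buyer is a critical node of $i$.
- **(B2)** If $c$ blocks $i$, then $k'_c\ge1$ under every attack. To see this, apply Lemma 5 to $c$, with $H$ the low market under the attack and $H'$ the low market of $G-i$. These markets agree outside $c$, buyer $c$ is eligible in both, and $H'$ is a submarket of $H$.

**Case 1: $\beta_i\ge p$, or $i$ is blocked.** If $\beta_i\ge p$, then step 3 applies and no identity is unopposed. If $c$ blocks $i$, then $k'_j=0$ for all $j\in S$ by Lemma 4, and all thresholds of unopposed identities equal $p$ by Lemma 6.

In both situations the identities receive no reward. They obtain shares only as the leader, at a price of at least $\max\{p,\beta_i\}$ each. If some $c\prec i$ qualifies, every strategy therefore yields $0$, by Lemma 2.

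Otherwise, let $m=q-1$ if $i$ is blocked and $m=q$ if she is not. By (B2), the attack earns at most
$$m\,(v-\max\{p,\beta_i\})^+.$$
When this amount is positive, truthful reporting earns it, by Lemma 2 and (B1). When it is zero, IR suffices.

**Case 2: $i$ is unopposed and not blocked.** Let $\theta_1,\dots,\theta_q$ be her thresholds when she invites $r_i$ and creates no identities. Define
$$R=\sum_{\ell=2}^q(p-\theta_\ell),\qquad U_0=\sum_{\ell=1}^q(v-\theta_\ell)^+,\qquad U_1=R+(v-\theta_1)^++(q-1)(v-p)^+.$$
Since $\theta_\ell\le p$, we have $U_1\ge U_0$.

*Truthful utility.* Suppose $v\ge p$. All buyers $c\prec i$ bid low, so $i$ is the leader by Lemma 2. By (B1) there is no keeper, and she earns $U_1$.

Suppose $v<p$. By Lemma 6, $k_i\ge\ell$ when $v>\theta_\ell$, and $k_i<\ell$ when $v<\theta_\ell$. So she earns $U_0$ under step 2. Under step 3 she earns $R+(v-\theta_1)^+=U_1$.

Thus her truthful utility is $U_1$ if the truthful market has a high bid, and $U_0$ otherwise.

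*Thresholds under the attack.* We claim that
$$\theta'_{j,\ell}\ge\theta_\ell\quad\text{for every unopposed }j\in S\text{ and every }\ell. \tag{2}$$
Suppose $k'_j[b]\ge\ell\ge1$ for some $b<p$. Let $H'$ be the low market under the attack when $j$ bids $b$. Let $H$ be the low market when $i$ creates no identities, invites $r_i$ and bids $b$. These markets agree outside $i$. We check the other hypotheses of Lemma 5.

- We have $b\ge\tau'_j\ge\tau_i$, so $i$ is eligible in $H$.
- Buyer $i$ bids at most $b$ in $H'$. This is clear if $j=i$. Otherwise Lemma 4 shows that $i$ is not eligible in $H'$, so her bid is below $\tau_i\le b$.
- Let $e$ be an exit in $H'$. Take a path from $i$ to $e$ with no inner vertex in $N_{-i}$. The vertex after its last member of $S$ belongs to $r_i$. The rest of the path consists of other real buyers who bid low. So $e$ is an exit in $H$.

Lemma 5 gives $k_i[b]\ge\ell$, which proves (2).

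*Utility under the attack.* First suppose that all bids under the attack are low. By Lemma 4, either $i$ is the only identity with shares, or the identities have at most one share in total. By (2), they earn at most $U_0$.

Now suppose that some bid is high. By Lemma 6, $i$ is the only identity that can have a positive reward. By (2), her rewards total at most $R$. An identity pays at least $\theta_1$ for share 1 and at least $p$ for each other share. So the attack earns at most $U_1$. This suffices if the truthful market has a high bid.

Finally, suppose that the attack has a high bid and the truthful market has none. Every real buyer present under the attack is present in the truthful market. So all high bids come from $S$. The leader is then in $S$ and must buy shares $2,\dots,q$. The attack earns at most
$$R+(v-\theta_1)^++(q-1)(v-p)=(v-\theta_1)^++\sum_{\ell=2}^q(v-\theta_\ell)\le U_0.$$

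Thus no attack is profitable for any $p$. Averaging over $p$ completes the proof. ∎

### 4.6 Approximate Efficiency

**Theorem 6.** *On every truthful market, $\mathrm{FAN}_\kappa$ satisfies*
$$\mathbf E[W]\ge\frac{\kappa-2}{\kappa-1}\,\mathbf E\big[p\cdot\mathbf 1\{p\le v^*\}\big].$$
*In particular:*

1) *If $\delta\in(0,1)$ and $p$ has density $\frac1{p\ln(1/\delta)}$ on $[\delta,1]$, it is $(\frac{\kappa-1}{\kappa-2}\ln\frac1\delta,\delta)$-efficient.*
2) *If $p$ is uniform on $(0,1]$, it is $(\frac{\kappa-1}{\kappa-2}\cdot\frac1{2\delta},\delta)$-efficient for all $\delta\in(0,1)$ at once.*
3) *If $p=1$, then $\rho(\mathrm{FAN}_\kappa)\ge\frac{\kappa-2}{\kappa-1}$.*

*Proof.* If $p\le v^*$, the leader has valuation at least $p$ and owns at least $q-1$ of the $q$ shares. This gives the inequality. The expectation on its right side is $(v^*-\delta)^+/\ln(1/\delta)$ in part 1. In part 2 it is $(v^*)^2/2$, which is at least $2\delta(v^*-\delta)$. Part 3 is immediate. ∎

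Part 2 recovers the guarantee of $f$-PDM within a factor of at most $2$. The coefficient in part 1 is below $\frac1{2\delta}$ for every $\delta$ once $\kappa\ge5$, because $\delta\ln\frac1\delta\le\frac1e<\frac38$. This last improvement comes from the standard choice of price distribution.

Theorems 1, 4, 5 and 6 give the threshold.

**Corollary 1.** *Let $\kappa\ge1$ be an integer and let $\delta\in(0,1)$. There is an IR, IC, WBB and $\kappa$-safe mechanism that is $(\epsilon,\delta)$-efficient for some finite $\epsilon$ if and only if $\kappa\ge3$. The same holds with SP in place of IC.*

## 5 Conclusions and Future Work

An IR, IC and WBB diffusion auction that is $(\epsilon,\delta)$-efficient with $\delta<1$ must sometimes do worse than selling to the best buyer without a critical node. With randomization, it need never do worse than selling to the best 3-connected buyer.

Three questions remain open. First, the best value of $\rho$ for a 3-safe mechanism lies between $1/2$ and $0.98$, and we have not determined it. For $\kappa\ge4$, we do not know whether $\rho=1$ is possible or whether randomization is needed. Second, we do not know whether the bound for approximate safety in expectation, in part 2 of Theorem 2, is tight. Third, our results do not cover the collusion-proof and multi-unit settings of [9], where the threshold may be different.
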